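# Mercer's theorem holds in $\ell_p$ only for even $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive semidefinite kernel is usually approximated by finite-rank kernels built from its reproducing kernel Hilbert space (RKHS), such as truncated Mercer expansions. For a stable kernel, every expansion converges in the operator norm that defines stability. We ask whether an absolutely summable kernel has at least one expansion that converges in the norm that defines absolute summability. The answer is negative. We construct an explicit kernel for which no finite-rank matrix built from the RKHS is appreciably better than the zero matrix. The same happens in the entrywise $\ell_p$ norm for every finite $p$ that is not an even integer, whereas for even $p$ all expansions converge. For $p=1$ we also determine the decay rate of the impulse responses at which the failure begins.

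## 1. Introduction

Kernel-based methods estimate the impulse response of a linear system inside an RKHS [15]. This space is typically infinite-dimensional, and computations reach it through finite-rank approximations of the kernel. Truncated Mercer expansions, Cholesky factors and Nyström formulas are the usual ones. All of them are assembled from elements of the RKHS.

Two norms measure a kernel in this setting. The first is its norm as an operator from $\ell_\infty$ to $\ell_1$, which is finite exactly when the RKHS contains only stable systems [9]. The second is the sum of the moduli of its entries. Bisiacco and Pillonetto [6] proved that the first can be finite while the second is infinite. They later showed that every stable kernel has a spectral Mercer expansion, converging entry by entry [7]; see [18] for other forms of Mercer's theorem. It is not hard to see that the expansions of a stable kernel also converge in the first norm. Our question is whether an absolutely summable kernel can be recovered from its RKHS in the second.

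The closest earlier work concerns *absolute* convergence. Feichtinger, and then Heil and Larson [12], asked whether an absolutely summable kernel can be written as $\sum_n f_nf_n^\top$ with $\sum_n\|f_n\|_1^2<\infty$. This was disproved for the spectral expansion by Balan, Okoudjou and Poria [3]. It was disproved for arbitrary expansions by Balan and Jiang [2], using a bound of Bandeira, Mixon and Steinerberger [4]. Those results leave room for conditionally convergent expansions, for summation methods, and for approximations that are not partial sums of any series.

We rule out all of these. We then find the exponents $p$ for which the analogous statement in $\ell_p$ is true: they are the even integers. To our knowledge, neither question has been considered before.

The construction borrows two ideas from counterexamples to the approximation property of Banach spaces. One is the telescoping trace argument of Enflo [11], with Davie's splitting of a space of dimension $3\cdot 2^k$ [10]. The other is Szankowski's use of transversal partitions at consecutive scales [19]. The additional difficulty here is that the matrix to be approximated must be positive semidefinite and must itself generate the space. The special role of even exponents is familiar from majorant problems for Fourier series [17] and from entrywise powers of matrices [5].

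Section 2 formulates the problem. Section 3 introduces some small matrices, which Section 4 assembles into kernels. Section 5 gives the first counterexample and the characterization of the exponents. Sections 6 and 7 find the decay thresholds for $p=1$ and prove that they are sharp.

## 2. Problem statement

A *kernel* is a real, symmetric, positive semidefinite matrix $K$ indexed by $\mathbb N=\{1,2,\dots\}$. Its RKHS is denoted by $\mathcal H$, and $L\preceq K$ means that $K-L$ is a kernel. For any matrices $A$ and $S$ we write
$$
\|A\|_p=\Big(\sum_{i,j}|A_{ij}|^p\Big)^{1/p},\qquad \|A\|_\infty=\sup_{i,j}|A_{ij}|,\qquad \langle S,A\rangle=\sum_{i,j}S_{ij}A_{ij}.
$$
Throughout, $1\le p<\infty$ and $1/p+1/p'=1$. A kernel is *$p$-summable* if $\|K\|_p<\infty$, and *absolutely summable* if this holds for $p=1$.

We use three standard facts [1].

- If $K_{ij}=\langle\phi_i,\phi_j\rangle$ for vectors $\phi_i$ in a Hilbert space, then $\mathcal H$ consists of the sequences $g_i=\langle x,\phi_i\rangle$. The norm $\|g\|_{\mathcal H}$ is the least norm of such an $x$.
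- If $ff^\top\preceq K$, then $f\in\mathcal H$.
- For finitely supported $u$, one has $u^\top Ku=\sup\{(u^\top g)^2:\|g\|_{\mathcal H}\le1\}$.

Let $u$ range over the finitely supported sequences with $\|u\|_\infty\le 1$. The last fact and the Cauchy–Schwarz inequality give
$$
\|K\|_{\infty,1}:=\sup_u\|Ku\|_1=\sup_u u^\top Ku=\sup_{\|g\|_{\mathcal H}\le1}\|g\|_1^2. \tag{2.1}
$$
The same fact and Hölder's inequality give $\|g\|_p^2\le\|K\|_p\|g\|_{\mathcal H}^2$. Hence $\mathcal H\subset\ell_p$ whenever $K$ is $p$-summable.

**Theorem 2.1 (RKHS stability [9]).** *A kernel is stable, meaning that $\mathcal H\subset\ell_1$, if and only if $\|K\|_{\infty,1}<\infty$.*

An *expansion* of $K$ is a representation
$$
K=\sum_{n\ge1}f_nf_n^\top \tag{2.2}
$$
that holds entry by entry. Every orthonormal basis of $\mathcal H$ provides one, and the spectral Mercer expansion is a special case. The partial sums of any expansion belong to
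$$
\mathcal F(K)=\operatorname{span}\{g\tilde g^\top:\ g,\tilde g\in\mathcal H\}.
$$
The elements of $\mathcal F(K)$ need not be symmetric or positive semidefinite.

For $N\ge0$, define the *tail*
$$
\tau_N(K)=\sup_{\|g\|_{\mathcal H}\le1}\Big(\sum_{i>N}|g_i|\Big)^2 .
$$
It is the squared worst-case error made by truncating an impulse response after $N$ lags. By (2.1), it is also the $\|\cdot\|_{\infty,1}$ norm of $K$ with its first $N$ rows and columns removed. In particular, it is monotone with respect to $\preceq$.

**Lemma 2.2.** *Let $K$ be stable, let $0\preceq R_n\preceq K$, and suppose that $R_n\to0$ entrywise. Then $\|R_n\|_{\infty,1}\to0$.*

*Proof.* The unit ball of $\mathcal H$ is weakly compact in $\ell_1$. By the Schur property of $\ell_1$ it is norm compact, so $\tau_N(K)\to0$. Splitting $u$ in (2.1) into its first $N$ entries and the rest gives
$$
\|R_n\|_{\infty,1}\le2\sum_{i,j\le N}|(R_n)_{ij}|+2\tau_N(K).
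$$
Let $n\to\infty$ and then $N\to\infty$. ∎

Applied to the remainders of (2.2), the lemma shows that every expansion of a stable kernel converges in $\|\cdot\|_{\infty,1}$. Our problem is the counterpart for the entrywise norms. Does a $p$-summable kernel have an expansion that converges in $\|\cdot\|_p$? Does it at least lie in the closure of $\mathcal F(K)$?

**Remark 2.3.** The finite sections of $K$ do converge in $\|\cdot\|_p$, but they generally lie outside $\mathcal F(K)$. The set $\mathcal F(K)$ is the one that estimation produces. Suppose that $K$ is the covariance of a Gaussian impulse response. Suppose also that we observe finitely many outputs of the system, initially at rest, in independent Gaussian noise. The posterior covariance is then $K-L$, where $L$ is a finite combination of products of columns of $K$. Thus $L\in\mathcal F(K)$.

## 3. A class of matrix triples

The building blocks are three matrices whose mixed products are larger, entrywise in $\ell_p$, than their own Gram matrices.

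**Definition 3.1.** A *$p$-triple* consists of real matrices $U_0,U_1,U_2$ of equal size, with $d=2^h$ columns for some $h\ge1$, and of numbers $0<\alpha<\beta$, such that for all $a\ne b$:

1. $\|U_aU_a^\top\|_p=\alpha$ and $\|U_aU_b^\top\|_p=\beta$;
2. there is a matrix $T_{ab}$ with $U_a^\top T_{ab}U_b=I_d$ and $\|T_{ab}\|_{p'}=d/\beta$.

For $p=1$, a triple can be read off the $8\times3$ matrix of all sign patterns that appears in [6]. Add a column of ones and separate the rows according to the product of their signs:
$$
U_0=I_4,\quad
U_1=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},\quad
U_2=\frac12\begin{pmatrix}1&1&1&-1\\1&1&-1&1\\1&-1&1&1\\1&-1&-1&-1\end{pmatrix}. \tag{3.1}
$$
These are the three classical mutually unbiased bases of $\mathbb R^4$.

**Lemma 3.2.** *The matrices (3.1) are orthogonal and form a $1$-triple with $d=4$, $\alpha=4$, $\beta=8$.*

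*Proof.* Two rows of $U_1$ differ in exactly two signs, and so do two rows of $U_2$. This gives orthogonality. A row of $U_1$ and a row of $U_2$ differ in one or three signs. Hence all entries of $U_aU_b^\top$ are $\pm\frac12$ when $a\neq b$. Take $T_{ab}=U_aU_b^\top$. ∎

For general $p$ we start in the plane. Put $q=\lceil p/2\rceil+1$. For $\sigma\in\{0,1\}$, let $W_\sigma$ be the $q\times2$ matrix with rows
$$
(\cos\vartheta,\ \sin\vartheta),\qquad \vartheta=\frac{\pi j}{q}+\frac{\sigma\pi}{2q},\quad j=0,\dots,q-1 .
$$
Set $\alpha_0=\|W_0W_0^\top\|_p=\|W_1W_1^\top\|_p$ and $\beta_0=\|W_0W_1^\top\|_p$. The next lemma is a form of the known fact that the entrywise map $t\mapsto|t|^p$ preserves positivity only for even $p$ [5].

**Lemma 3.3.** *If $p$ is not an even integer, then $\beta_0>\alpha_0$.*

*Proof.* The function $|\cos\vartheta|^p$ is Lipschitz, so it equals its absolutely convergent Fourier series:
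$$
|\cos\vartheta|^p=\sum_{m\in\mathbb Z}c_m\cos 2m\vartheta,\qquad c_m=c_{-m}=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^p\vartheta\,\cos2m\vartheta\,d\vartheta .
$$
Integrating the derivative of $\cos^{p+1}\vartheta\,\sin(2m+1)\vartheta$ over $[-\pi/2,\pi/2]$ yields
$$
(p+2m+2)\,c_{m+1}=(p-2m)\,c_m .
$$
We have $c_0>0$ and $q-2<p/2<q-1$. So $c_0,\dots,c_{q-1}$ are positive, and the signs alternate from there on. In particular, $c_{lq}<0$ for every odd $l$.

Summation over $q$ equally spaced angles retains only the indices divisible by $q$. Therefore
$$
\alpha_0^p=q^2\sum_{l\in\mathbb Z}c_{lq},\qquad \beta_0^p=q^2\sum_{l\in\mathbb Z}(-1)^lc_{lq},
$$
and $\beta_0^p-\alpha_0^p=-2q^2\sum_{l\text{ odd}}c_{lq}>0$. ∎

From now on we repeatedly use that entrywise norms are multiplicative under the Kronecker product $\otimes$.

**Lemma 3.4.** *A $p$-triple exists whenever $p$ is not an even integer.*

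*Proof.* Fix $\sigma,\sigma'\in\{0,1\}$, let $M=W_\sigma W_{\sigma'}^\top$, and define
$$
T_{ij}=\frac{2\,\psi(M_{ij})}{\|M\|_p^p},\qquad \psi(t)=\operatorname{sign}(t)|t|^{p-1},\quad\psi(0)=0 .
$$
Then $\|T\|_{p'}=2/\|M\|_p$. Moreover,
$$
W_\sigma^\top TW_{\sigma'}=\frac{2}{\|M\|_p^p}\sum_{x,y}\psi(x^\top y)\,xy^\top, \tag{3.2}
$$
where $x^\top$ and $y^\top$ run over the rows of $W_\sigma$ and $W_{\sigma'}$.

A term of this sum is unchanged if $x$ or $y$ changes sign. The reflection $\operatorname{diag}(1,-1)$ and the rotation by $\pi/q$ both permute, up to sign, the rows of $W_0$ and those of $W_1$. Hence (3.2) commutes with both. The reflection forces it to be diagonal, and the rotation then forces it to be scalar. Its trace is $2$, so it equals $I_2$.

Now take
$$
U_0=W_1\otimes W_0\otimes W_0,\qquad U_1=W_0\otimes W_1\otimes W_0,\qquad U_2=W_0\otimes W_0\otimes W_1 .
$$
The first condition of Definition 3.1 holds with $d=8$, $\alpha=\alpha_0^3$ and $\beta=\alpha_0\beta_0^2$. Lemma 3.3 gives $\alpha<\beta$. For the second condition, let $T_{ab}$ be the Kronecker product of the three corresponding matrices $T$. ∎

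## 4. A class of block tridiagonal kernels

Fix a $p$-triple and read its indices modulo $3$. Put
$$
\gamma=(\alpha/\beta)^{1/(3h)}<1 .
$$
The letter $C$ denotes constants that depend only on the triple and on $p$.

For $k\ge0$, let $r_k=\lfloor k/h\rfloor$ and $m_k=2^{k-hr_k}$, so that $m_k<d$. For $a\in\{0,1,2\}$, define the matrix with $2^k$ columns
$$
Z_{k,a}=U_{a+k}\otimes U_{a+2k}\otimes\cdots\otimes U_{a+r_kk}\otimes I_{m_k}.
$$
For a given $k$ and $a\ne b$, the matrices $Z_{k,a}$ and $Z_{k,b}$ differ in all of the first $r_k$ factors. Therefore
$$
\|Z_{k,a}Z_{k,b}^\top\|_p=\nu_k:=\beta^{r_k}m_k^{1/p},\qquad \|Z_{k,a}Z_{k,a}^\top\|_p=(\alpha/\beta)^{r_k}\nu_k. \tag{4.1}
$$
In contrast, $Z_{k,a}$ and $Z_{k+1,b}$ agree in about a third of their factors, whatever $a$ and $b$ are. This is what will make the kernel summable.

Next, let $w_a=\sqrt{2/3}\,\big(\cos\frac{2\pi a}3,\ \sin\frac{2\pi a}3\big)^\top$ and $B_{k,a}=I_{2^k}\otimes w_a^\top$. These $2^k\times2^{k+1}$ matrices satisfy
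$$
\sum_aB_{k,a}=0,\qquad\sum_aB_{k,a}^\top B_{k,a}=I,\qquad B_{k,a}B_{k,b}^\top=\Big(\delta_{ab}-\frac13\Big)I. \tag{4.2}
$$

Choose an integer $k_0\ge0$ and a positive non-decreasing sequence $(\omega_k)_{k\ge k_0}$. Put $t_k=\sqrt{\omega_k/\nu_k}$. Divide $\mathbb N$ into consecutive blocks labelled
$$
(k_0,0),\ (k_0,1),\ (k_0,2),\ (k_0+1,0),\ \dots,
$$
where the length of block $(k,a)$ is the number of rows of $Z_{k,a}$. The three blocks with a given $k$ form *level* $k$.

Let $X$ be the Hilbert space of sequences $x=(x_k)_{k\ge k_0}$ with $x_k\in\mathbb R^{2^k}$, $x_{k_0}=0$ and $\|x\|^2=\sum_k\|x_k\|_2^2<\infty$. To $x\in X$ we associate the sequence $g=\Phi x$ with blocks
$$
g_{k,a}=t_kZ_{k,a}\,y_{k,a},\qquad y_{k,a}=\frac{x_k}{\sqrt3}+B_{k,a}x_{k+1}. \tag{4.3}
$$
Each entry has the form $g_i=\langle x,\phi_i\rangle$ with $\phi_i\in X$. Our kernel is $K_{ij}=\langle\phi_i,\phi_j\rangle$, and its RKHS consists of the sequences (4.3).

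By (4.2), the blocks of $K$ are
$$
\begin{aligned}
K_{(k_0,a),(k_0,b)}&=t_{k_0}^2\big(\delta_{ab}-\tfrac13\big)Z_{k_0,a}Z_{k_0,b}^\top,\\
K_{(k,a),(k,b)}&=t_k^2\,\delta_{ab}\,Z_{k,a}Z_{k,a}^\top\qquad (k>k_0),\\
K_{(k,a),(k+1,b)}&=\tfrac1{\sqrt3}\,t_kt_{k+1}\,Z_{k,a}B_{k,a}Z_{k+1,b}^\top\qquad(k\ge k_0),
\end{aligned} \tag{4.4}
$$
together with the transposes of the last ones. All other blocks vanish. In the second line, the contributions of $x_k$ and $x_{k+1}$ cancel when $a\ne b$.

**Lemma 4.1.** *One has*
$$
\|K\|_p\le\frac{6^{1/p}}3\,\omega_{k_0}+C\sum_{k\ge k_0}\omega_k\gamma^k .
$$

*Proof.* By (4.1), each of the six off-diagonal blocks of level $k_0$ has norm $\omega_{k_0}/3$. Together they give the first term. Each diagonal block of level $k$ has norm at most $\omega_k(\alpha/\beta)^{r_k}\le C\omega_k\gamma^k$.

For the blocks joining two levels, write
$$
Z_{k+1,b}=\Big(\bigotimes_{s=1}^{r_k}U_{b+sk+s}\Big)\otimes Y,
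$$
where $Y=I_{2m_k}$ if $2m_k<d$, and $Y$ is one of $U_0,U_1,U_2$ if $2m_k=d$. Then
$$
Z_{k,a}B_{k,a}Z_{k+1,b}^\top=\Big(\bigotimes_{s=1}^{r_k}U_{a+sk}U_{b+sk+s}^\top\Big)\otimes\Big((I_{m_k}\otimes w_a^\top)Y^\top\Big).
$$
The last factor ranges over a finite set of matrices. The $s$-th factor has norm $\alpha$ if $s\equiv a-b\pmod 3$, and norm $\beta$ otherwise. The first case occurs at least $\lfloor r_k/3\rfloor\ge k/(3h)-1$ times. So the product has norm at most $C\beta^{r_k}\gamma^k$.

Since $t_kt_{k+1}\le C\omega_{k+1}\beta^{-r_k}$, the corresponding block of $K$ has norm at most $C\omega_{k+1}\gamma^{k+1}$. The triangle inequality completes the proof. ∎

Assume from now on that
$$
\sum_{k\ge k_0}\omega_k\gamma^k<\infty,\qquad \kappa:=\big\|(1/\omega_k)_{k\ge k_0}\big\|_{p'}<\infty. \tag{4.5}
$$
Then $K$ is $p$-summable. The next lemma separates it from $\mathcal F(K)$.

**Lemma 4.2.** *There is a matrix $S$ with $\|S\|_{p'}=6^{1/p'}\kappa$ such that*
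$$
\langle S,K\rangle=2,\qquad\langle S,L\rangle=0\quad\text{for all }L\in\mathcal F(K).
$$
*If $\omega_k\to\infty$, the finite sections of $S$ converge to $S$ in $\|\cdot\|_{p'}$.*

*Proof.* For $a\ne b$, put
$$
T_{k;a,b}=\Big(\bigotimes_{s=1}^{r_k}T_{a+sk,\,b+sk}\Big)\otimes I_{m_k}.
$$
By Definition 3.1,
$$
Z_{k,a}^\top T_{k;a,b}Z_{k,b}=I_{2^k},\qquad\|T_{k;a,b}\|_{p'}=(d/\beta)^{r_k}m_k^{1/p'}=2^k/\nu_k. \tag{4.6}
$$
Define
$$
S_{(k,a),(k,b)}=-2^{-k}t_k^{-2}\,T_{k;a,b}\qquad(k\ge k_0,\ a\ne b),
$$
and set all other blocks to zero. Level $k$ carries six blocks, each of norm $1/\omega_k$. This gives the value of $\|S\|_{p'}$ and the last assertion.

By (4.4), only level $k_0$ contributes to $\langle S,K\rangle$. By (4.6), its contribution is
$$
\frac{2^{-k_0}}3\sum_{a\ne b}\operatorname{tr}\big(Z_{k_0,a}^\top T_{k_0;a,b}Z_{k_0,b}\big)=2 .
$$

Now let $g=\Phi x$ and $\tilde g=\Phi\tilde x$, and put $\xi_k=x_k^\top\tilde x_k$. From (4.2),
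$$
\sum_ay_{k,a}=\sqrt3\,x_k,\qquad\sum_ay_{k,a}^\top\tilde y_{k,a}=\xi_k+\xi_{k+1}. \tag{4.7}
$$
It follows that $\sum_{a\ne b}y_{k,a}^\top\tilde y_{k,b}=2\xi_k-\xi_{k+1}$.

Since $g,\tilde g\in\ell_p$, the series $\langle S,g\tilde g^\top\rangle$ converges absolutely and can be summed level by level. Using (4.3) and (4.6), we get
$$
\langle S,g\tilde g^\top\rangle=-\sum_{k\ge k_0}2^{-k}\sum_{a\ne b}y_{k,a}^\top\tilde y_{k,b}=\sum_{k\ge k_0}\big(2^{-k}\xi_{k+1}-2^{-(k-1)}\xi_k\big).
$$
This series telescopes to zero, because $\xi_{k_0}=0$ and $\xi_k\to0$. ∎

**Lemma 4.3.** *Every $L\in\mathcal F(K)$ satisfies*
$$
\|K-L\|_p\ge\frac{6^{1/p}}{3\kappa}.
$$
*If $\omega_k\to\infty$, then $\|L_n\|_p\to\infty$ for every sequence $L_n\in\mathcal F(K)$ that converges to $K$ entrywise.*

*Proof.* The first claim follows from $2=\langle S,K-L\rangle\le6^{1/p'}\kappa\|K-L\|_p$.

For the second, suppose that $\|L_n\|_p$ is bounded along a subsequence. For each finite section $S'$ of $S$ we have $\langle S',K-L_n\rangle\to0$. Since $\|S-S'\|_{p'}$ can be made arbitrarily small, $\langle S,K-L_n\rangle\to0$ along the subsequence. But this quantity always equals $2$. ∎

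## 5. Mercer's theorem holds in $\ell_p$ only for even $p$

It remains to choose the weights.

**Counterexample 5.1.** *Let $p\in[1,\infty)$ not be an even integer, and let $\varepsilon>0$. There is a nonzero $p$-summable kernel $K$ such that*
$$
\|K-L\|_p\ge(1-\varepsilon)\|K\|_p\qquad\text{for all }L\in\mathcal F(K).
$$
*Moreover, $\|L_n\|_p\to\infty$ whenever $L_n\in\mathcal F(K)$ converges to $K$ entrywise. In particular, this holds for the partial sums of every expansion of $K$.*

*Proof.* Take a $p$-triple from Lemma 3.4. Put $\omega_{k_0}=1$ and $\omega_k=\gamma^{-k/2}$ for $k>k_0$. Then (4.5) holds and $\omega_k\to\infty$.

As $k_0\to\infty$, we have $\kappa\to1$ and $\sum_k\omega_k\gamma^k\to0$. So the upper bound of Lemma 4.1 and the lower bound of Lemma 4.3 both tend to $6^{1/p}/3$. Choose $k_0$ large enough. ∎

This leads to our first main result.

**Theorem 5.2.** *For $1\le p<\infty$, the following are equivalent:*

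1. *$p$ is an even integer;*
2. *every expansion of every $p$-summable kernel converges in $\|\cdot\|_p$;*
3. *every $p$-summable kernel has an expansion that converges in $\|\cdot\|_p$;*
4. *every $p$-summable kernel $K$ belongs to the $\|\cdot\|_p$-closure of $\mathcal F(K)$.*

*Proof.* The implications $2\Rightarrow3\Rightarrow4$ are immediate, and $4\Rightarrow1$ follows from Counterexample 5.1.

Let $p$ be even, and let $R_n$ be the remainders of an expansion of $K$. Denote entrywise products and powers by $\circ$. The Schur product theorem gives $R_n^{\circ p}\succeq0$ and
$$
K^{\circ p}-R_n^{\circ p}=(K-R_n)\circ\sum_{j=0}^{p-1}K^{\circ j}\circ R_n^{\circ(p-1-j)}\succeq0 .
$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_{\infty,1}$ coincide on kernels with nonnegative entries. Hence $K^{\circ p}$ is stable, and Lemma 2.2 gives $\|R_n\|_p^p=\|R_n^{\circ p}\|_{\infty,1}\to0$. ∎

Take $p=1$ and use the kernel of Counterexample 5.1 as the prior covariance in Remark 2.3. No finite data set reduces the $\ell_1$ norm of the covariance by more than the fraction $\varepsilon$. If the experiments drive all posterior variances to zero, the posterior covariance tends to zero in $\|\cdot\|_{\infty,1}$ while its $\ell_1$ norm tends to infinity.

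The divergence of all expansions also survives natural enlargements of the RKHS. The condition on $G$ below is the one studied in [13]. It holds for stable spline kernels. It also holds for $G=\operatorname{diag}(2^{-i})$, and then the RKHS of $K+G$ contains every finite impulse response.

**Corollary 5.3.** *Let $K$ be the kernel of Counterexample 5.1 for $p=1$, and let $G$ be a kernel with $\sum_i\sqrt{G_{ii}}<\infty$. Then $K+G$ is absolutely summable, and none of its expansions converges in $\|\cdot\|_1$.*

*Proof.* Summability follows from $|G_{ij}|\le\sqrt{G_{ii}G_{jj}}$. Write $G_{ij}=\langle\psi_i,\psi_j\rangle$ in a Hilbert space $X'$, and put $(\Psi x')_i=\langle x',\psi_i\rangle$. The map $\Psi:X'\to\ell_1$ is nuclear, since $\sum_i\|\psi_i\|<\infty$.

Let $\Xi(x,x')=\Phi x+\Psi x'$. View $S$ as a bounded map from $\ell_1$ to $\ell_\infty$, and let $Q=\Xi^*S\,\Xi$. The block $\Phi^*S\Phi$ of $Q$ vanishes by Lemma 4.2, and the other three blocks are trace class. Thus
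$$
\operatorname{tr}Q=\operatorname{tr}(\Psi^*S\Psi)=\langle S,G\rangle .
$$

Given an expansion $(f_n)$ of $K+G$, write $f_n=\Xi z_n$ with $z_n\in(\ker\Xi)^\perp$. The identity $\sum_n\langle z_n,z\rangle^2=\|z\|^2$ holds on the span of the vectors $(\phi_i,\psi_i)$, which is dense in $(\ker\Xi)^\perp$. So $(z_n)$ is a Parseval frame of that space, and
$$
\sum_n\langle S,f_nf_n^\top\rangle=\sum_n\langle Qz_n,z_n\rangle=\operatorname{tr}Q=\langle S,G\rangle .
$$
Convergence in $\|\cdot\|_1$ would make this sum equal to $\langle S,K+G\rangle=2+\langle S,G\rangle$. ∎

**Remark 5.4.** The example transfers to continuous time, as the example of [6] did in [8]. Take a smooth function $\varphi$ supported in $(0,1)$ with unit $L^p$ norm, and form $\sum_{i,j}K_{ij}\varphi(s-i)\varphi(t-j)$. Its RKHS consists of the functions $\sum_ig_i\varphi(\cdot-i)$ with $g\in\mathcal H$, and $L^p$ norms equal the corresponding $\ell_p$ norms. So Counterexample 5.1 also holds for an infinitely differentiable kernel on the half-line.

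**Remark 5.5.** The connection with [10, 11, 19] cannot be avoided. Let $K$ be any $p$-summable kernel, and suppose that the closure $E$ of $\mathcal H$ in $\ell_p$ has the approximation property. Write the columns of $K$ as $\lambda_jv_j$, with $(\lambda_j)\in\ell_p$ and $v_j\to0$ in $E$. Choose a finite-rank operator $R=\sum_le_lu_l^\top$, with $e_l\in E$ and $u_l\in\ell_{p'}$, that is uniformly close to the identity on the $v_j$. Then $RK=\sum_le_l(Ku_l)^\top$ is close to $K$ in $\|\cdot\|_p$. Since $Ku_l\in\mathcal H$, the kernel $K$ lies in the closure of $\mathcal F(K)$. Any kernel as in Counterexample 5.1 therefore yields a Banach space without the approximation property.

## 6. Decay conditions that restore convergence

We now fix $p=1$ and ask how fast the tails $\tau_N(K)$ must decrease. The tool is a comparison of the two norms of [6] in terms of rank, in place of size. It is a standard consequence of Khintchine's inequality, in the manner of Littlewood [14]. We use that inequality with Szarek's constant [20]:
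$$
\|z\|_2\le\sqrt2\cdot2^{-m}\sum_{v\in\{\pm1\}^m}|v^\top z|,\qquad z\in\mathbb R^m. \tag{6.1}
$$

**Lemma 6.1.** *Let $L$ be a stable kernel.*

1. *If $L$ has rank at most $m$, then $\|L\|_1\le\sqrt{2m}\,\|L\|_{\infty,1}$.*
2. *If $J$ is a set of $m$ indices, then $\sum_{i\in J}\sum_j|L_{ij}|\le\sqrt{2m}\,\|L\|_{\infty,1}$.*

*Proof.* For the first claim, write $L_{ij}=\phi_i^\top\phi_j$ with $\phi_i\in\mathbb R^m$, and put $\rho=\|L\|_{\infty,1}^{1/2}$. By (2.1), $\sum_i|x^\top\phi_i|\le\rho\|x\|_2$ for all $x$. Taking $x=\phi_j$ gives $\|L\|_1\le\rho\sum_j\|\phi_j\|_2$. Taking $x=v\in\{\pm1\}^m$ and using (6.1) gives $\sum_j\|\phi_j\|_2\le\sqrt{2m}\,\rho$.

For the second claim, the sum is at most $\sqrt m\sum_j\|(L_{ij})_{i\in J}\|_2$. By (6.1), this is at most $\sqrt{2m}$ times the average of $\|Lv\|_1$ over the sign vectors $v$ supported on $J$. ∎

Let $\mathcal H_n$ be the span of the first $n$ columns of $K$, with $\mathcal H_0=\{0\}$. Let $f_n$ be a unit vector of $\mathcal H_n\ominus\mathcal H_{n-1}$, or zero if this space is trivial. This defines the *Cholesky expansion* of $K$. Its partial sum $K^{[N]}$ is the Nyström approximation based on the first $N$ lags.

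**Theorem 6.2.** *Let $K$ be a stable kernel.*

1. *If $\sum_{N\ge1}\tau_N(K)/\sqrt N<\infty$, then $K$ is absolutely summable and every expansion converges in $\|\cdot\|_1$.*
2. *If $K$ is absolutely summable and $\tau_N(K)=o(N^{-1/2})$, then the Cholesky expansion converges in $\|\cdot\|_1$.*
3. *If $K$ is absolutely summable and $\tau_N(K)=O(N^{-1/2})$, then $\sup_N\|K^{[N]}\|_1<\infty$.*

*Proof.* Let $L$ be a stable kernel. Apply the second part of Lemma 6.1 to $L$ with its first $2^k-1$ rows and columns removed. By symmetry,
$$
\|L\|_1\le2\sum_{k\ge0}\ \sum_{2^k\le i<2^{k+1}}\ \sum_{j\ge2^k}|L_{ij}|\le2\sqrt2\sum_{k\ge0}2^{k/2}\,\tau_{2^k-1}(L). \tag{6.2}
$$
Since $\tau_N(K)$ is non-increasing, the hypothesis of the first claim makes this series finite for $L=K$.

Now take $L=R_n$, the remainder of any expansion. Each term of the series is bounded by the corresponding term for $K$, and tends to zero by Lemma 2.2. Dominated convergence proves the first claim.

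In the Cholesky expansion, the reproducing property gives $(f_n)_i=0$ for $i<n$. So $K-K^{[N]}$ vanishes on the first $N$ rows and columns. The restriction of $K^{[N]}$ to the remaining indices has rank at most $N$, and its $\|\cdot\|_{\infty,1}$ norm is at most $\tau_N(K)$. The first part of Lemma 6.1 yields
$$
\|K-K^{[N]}\|_1\le\sum_{i,j>N}|K_{ij}|+\sqrt{2N}\,\tau_N(K).
$$
This proves the other two claims. ∎

The second claim has a known analogue. In any Banach space, the identity can be approximated by finite-rank operators uniformly on a sequence whose norms are $o(N^{-1/2})$; see [16].

## 7. The decay conditions are sharp

Our second main result is that none of the three rates in Theorem 6.2 can be relaxed. The first rate is handled by a block diagonal construction like that of [6], with Hadamard matrices in the blocks.

**Counterexample 7.1.** *Let $\eta_N$ decrease to zero, with $\sum_N\eta_N/\sqrt N=\infty$. Among the stable kernels satisfying $\tau_N\le\eta_N$ for all $N\geq1$, there is one that is not absolutely summable. There is also an absolutely summable one with an expansion that diverges in $\|\cdot\|_1$.*

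*Proof.* For $k\ge0$, put $\mu_k=\eta_{2^{k+1}}-\eta_{2^{k+2}}$. Let $H_k$ be the normalized Sylvester–Hadamard matrix of size $2^k$. It is symmetric and orthogonal, with entries $\pm2^{-k/2}$. Define
$$
K=\operatorname{diag}\big(\mu_k2^{-k}I_{2^k}\big)_{k\ge0},\qquad L=\operatorname{diag}\big(\mu_k2^{-k-1}(I_{2^k}+H_k)\big)_{k\ge0}.
$$
Then $0\preceq L\preceq K$ and $\|K\|_1=\eta_2<\infty$. If $2^k\le N+1<2^{k+1}$, then
$$
\tau_N(L)\le\tau_N(K)\le\sum_{j\ge k}\mu_j=\eta_{2^{k+1}}\le\eta_N .
$$

By Cauchy condensation,
$$
\infty=\sum_k2^{k/2}\eta_{2^{k+1}}=\sum_j\mu_j\sum_{k\le j}2^{k/2}\le4\sum_j2^{j/2}\mu_j .
$$
The moduli of the off-diagonal entries of $L$ add up to $\frac12\sum_k\mu_k(2^{k/2}-2^{-k/2})=\infty$. So $L$ is the first kernel we need.

Finally, interleave an expansion of $L$ with one of $K-L$. Every reordering of the result is an expansion of $K$. If all reorderings converged in $\|\cdot\|_1$, then so would every subseries, and $L$ would be absolutely summable. ∎

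The other two rates require the kernels of Section 4 and the particular triple (3.1).

**Counterexample 7.2.**

1. *There is an absolutely summable kernel with $\tau_N(K)=O(N^{-1/2})$ such that $\|K-L\|_1\ge2$ for all $L\in\mathcal F(K)$.*
2. *For every positive sequence $\rho_N\to\infty$, there is an absolutely summable kernel with $\tau_N(K)=O(\rho_NN^{-1/2})$ such that $\|L_n\|_1\to\infty$ whenever $L_n\in\mathcal F(K)$ converges to $K$ entrywise.*

*Proof.* For the triple (3.1), the matrices $Z_{k,a}$ are orthogonal, and
$$
r_k=\lfloor k/2\rfloor,\qquad\nu_k=2^{k+r_k},\qquad\gamma=2^{-1/6}.
$$
Consider weights with $\omega_k\le\omega_{k+1}\le2^{1/12}\omega_k$. They satisfy (4.5), with $\kappa=1/\omega_{k_0}$.

Level $k$ has $3\cdot2^k$ indices. By (4.3) and (4.7),
$$
\sum_a\|g_{k,a}\|_1\le\big(3\cdot2^kt_k^2\big)^{1/2}\big(\|x_k\|_2^2+\|x_{k+1}\|_2^2\big)^{1/2}.
$$
Suppose that the index $N+1$ lies in level $l$, so that $N<6\cdot2^l$. Summing over $k\ge l$ and using the Cauchy–Schwarz inequality gives
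$$
\tau_N(K)\le6\sum_{k\ge l}\omega_k2^{-r_k}\le C\,\omega_l\,N^{-1/2}. \tag{7.1}
$$

For the first claim, take $\omega_k=1$ for all $k$, and apply (7.1) and Lemma 4.3.

For the second, let $\bar\rho_k$ be the infimum of $\rho_N$ over those $N\ge1$ for which $N+1$ lies in level $k$ or later. This sequence is positive and non-decreasing, and it tends to infinity. Put
$$
\omega_{k_0}=\bar\rho_{k_0},\qquad\omega_{k+1}=\min\{2^{1/12}\omega_k,\ \bar\rho_{k+1}\}.
$$
These weights satisfy $\omega_k\le\omega_{k+1}\le2^{1/12}\omega_k$ and tend to infinity. They also satisfy $\omega_l\le\rho_N$ in (7.1). The second part of Lemma 4.3 finishes the proof. ∎

## 8. Conclusions

A stable kernel is always recovered from its RKHS in the norm that defines stability. An absolutely summable kernel may not be recoverable in its own norm, by any expansion or by any other finite-rank scheme inside the RKHS. Among the entrywise $\ell_p$ norms with finite $p$, only those with even $p$ are free of this obstruction.

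For $p=1$ the obstruction appears exactly when the worst-case truncation error $\sqrt{\tau_N}$ reaches the order $N^{-1/4}$. Exponentially decaying kernels, which are the usual choice in system identification, are therefore unaffected. We have not determined the corresponding thresholds for the other non-even exponents.
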